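\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lpop}{\mathcal{L}}
\newcommand{\Lemp}{\ell_{\mathrm{emp}}}
\newcommand{\K}{\mathcal{K}}

\title{Layerwise Ensemble Robustness and Generalization\\ of Deep Networks with Arbitrary Width and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can robustness alone explain why a very large neural network generalizes? Partition-based robustness bounds can require exponentially many samples, while bounds based on noise also depend on the size, the weights or the Jacobians of the network. We show that robustness suffices when it holds on average over an ensemble that perturbs every layer. If each of $L$ layers is perturbed by Gaussian noise at total signal-to-noise ratio at most $B$, the generalization error of the ensemble on $n$ samples is $\widetilde O(B\sqrt{L/n})$. This holds for every data distribution, simultaneously for all widths, weights and activations of bounded variation, and the input dimension enters only through a logarithm. We prove a lower bound that matches up to logarithmic factors. The upper bound follows from a structure theorem: at every input, such an ensemble is nearly indistinguishable from a random threshold network of width $\widetilde O(B)$. Finally, we show that the sample complexity can become exponential if one layer is left unperturbed, if signals are measured by their mean square, or if a single member replaces the ensemble.
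\end{abstract}

\section{Introduction}

Deep networks generalize even when they have many more parameters than training samples. Robustness is an appealing explanation, because it concerns the behavior of a network and makes no reference to its size. \citet{xu} proved that a hypothesis generalizes if its loss is nearly constant on each cell of a partition of the sample space. The number of samples this takes scales with the number of cells, which is typically exponential in the dimension. Moreover, trained networks have adversarial examples \citep{szegedy}, so their loss is far from locally constant.

\citet{zahavy} proposed to ask for robustness only on average over a population of hypotheses. They suggested that this \emph{ensemble robustness}, measured on the training set, accounts for generalization despite adversarial fragility. Their definition still uses a partition. This leaves the main question open: does some form of average-case robustness guarantee generalization from polynomially many samples, with no control on the size or the weights of the network?

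We answer this question positively and determine the sample complexity up to logarithms. Perturb the signal leaving each layer by Gaussian noise, and let $B_\ell$ be the total signal-to-noise ratio of layer $\ell$. The more noise a network tolerates, the smaller $B_\ell$ can be taken. We prove that about $\sum_\ell B_\ell^2$ samples suffice for the resulting ensemble to generalize (Theorem~\ref{gen}). When the layers have a common bound $B$, about $LB^2$ samples are also necessary (Theorem~\ref{lower}). Thus the signal-to-noise ratio plays the role that the width plays in parameter counting.

The reason is that the ensemble can be simulated by narrow networks. There is a distribution over threshold networks of width $\widetilde O(B)$ whose output has nearly the same law at every input (Theorem~\ref{sim}). The usual way to narrow a network is to subsample its units and bound the resulting error, which later layers may amplify. We instead arrange for the sampling error to form part of the Gaussian noise. Nothing is then amplified, and the width depends only logarithmically on the depth and the accuracy.

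The guarantee is a property of the ensemble as a whole. There are ensembles that generalize from $\widetilde O(L)$ samples although $99\%$ of their members memorize $2^L$ labels up to a global sign (Theorem~\ref{limits}).

\section{Related Works}

\citet{sokolic} applied the framework of \citet{xu} to deep networks, and \citet{kawaguchi22} sharpened it so that essentially only the occupied cells count. These bounds remain exponential when the data have high intrinsic dimension.

Norm-based bounds can avoid the width, but they pay for a product of norms over the layers \citep{bartlett98,kp,bft,golowich}. This includes recent width-independent bounds that combine Frobenius and operator norms \citep{recent}. \citet{weima} replace the product by an adversarial all-layer margin, which they compare with entrywise norms of the weights. \citet{arora} proposed stability under injected noise as an explanation of generalization. Their bound applies to a compressed network and assumes cushion and smoothness conditions on the weights and Jacobians. PAC-Bayes bounds for noisy weights \citep{dr} pay for the distance of the weights from a prior.

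The closest work is that of \citet{fpa}. They compose noisy layers in total variation distance, an idea we also use, and obtain bounds that are free of weight norms but scale with the number of parameters. Noisy activations also underlie rigorous studies of the information bottleneck \citep{goldfeld}. For learned representations, the bounds of \citet{kawaguchi23} contain the mutual information between the encoder and the training set. To our knowledge, Theorem~\ref{gen} is the first bound polynomial in the depth that needs only the layerwise signal-to-noise ratios.

Our proof draws on several known techniques: Maurey's subsampling argument, as used for voting classifiers by \citet{schapire}; sampling by leverage scores \citep{ss}; splitting a common component off a family of laws \citep{nummelin}; and reflection coupling \citep{lr}. \citet{wm} approximate dropout by Gaussian noise through the central limit theorem. Our Lemma~\ref{key} goes in the opposite direction, in total variation and for arbitrary weights.

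\section{Preliminaries}

This section fixes the learning problem and the ensembles we study, and recalls the partition-based notion of robustness. The letters $C,c$ denote positive absolute constants whose values may change.

\paragraph{Problem setup}
The training set $\mathbf s=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, is drawn i.i.d.\ from an arbitrary distribution $\mu$ on $\R^d\times\{1,\dots,q\}$. A network computes $q$ scores and predicts the index of the largest, with ties going to the smallest index. For a possibly random predictor $f$, let
\[
\Lpop(f)=\E_{(x,y)\sim\mu}\PP\{f(x)\ne y\},\qquad
\Lemp(f)=\frac1n\sum_{i=1}^n\PP\{f(x_i)\ne y_i\},
\]
where $\PP$ refers to the randomness of $f$. The generalization error is $|\Lpop(f)-\Lemp(f)|$.

\paragraph{Randomized networks}
We consider the populations obtained by making the biases of a network random.

\begin{definition}[Gaussian Ensemble]
A Gaussian ensemble with $L\ge1$ hidden layers computes the scores $u_{L+1}\in\R^q$ by
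\[
u_0=x,\qquad h_{\ell j}=\phi_{\ell j}(u_{\ell j}),\qquad
u_{\ell+1}=W_\ell h_\ell+b_\ell+\xi_\ell\qquad(0\le\ell\le L),
\]
where the vectors $\xi_\ell\sim N(0,\Sigma_\ell)$ are independent. Fixing $\xi_0,\dots,\xi_L$ gives a \emph{member} of the ensemble.
\end{definition}

The widths are finite but unrestricted, the covariances may be singular, and each unit has its own activation. Unless stated otherwise, $\phi_{\ell j}:\R\to\R$ has finite total variation $v_{\ell j}$. For a monotone activation, such as a sigmoid, a sign or a clipped ReLU, this is the length of its range. For bounded inputs, $\phi_{0j}$ can be the clipped identity.

A \emph{threshold network} is a deterministic layered network whose units, called gates, are indicators of open or closed half-spaces, followed by an affine output layer. Each gate in layer $0$ compares one input coordinate with a constant.

\paragraph{Robustness and generalization}
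In the sense of \citet{zahavy}, an algorithm is $(K,\bar\epsilon)$ ensemble robust if the sample space has a partition into $K$ cells with the following property. For each training sample, the largest change of the loss within its cell has expectation at most $\bar\epsilon$ over the algorithm. Their Lemma~1 bounds the expected generalization error by $\bar\epsilon+O(\sqrt{K/n})$. Their Theorem~1 displays no $K$, but the dependence cannot be dropped. On a finite sample space every algorithm, including one that memorizes, has $\bar\epsilon=0$ for the partition into single points.

\section{Layerwise Ensemble Robustness}

We replace the partition by a measure of how strongly each layer is perturbed. Write
\[
\|v\|_\Sigma=\sup\{\langle t,v\rangle:t^\top\Sigma t\le1\}.
\]
This equals $(v^\top\Sigma^{-1}v)^{1/2}$ when $\Sigma$ is invertible.

\begin{definition}[Signal-to-Noise Ratio]
The signal-to-noise ratio of layer $\ell$ and the complexity of the ensemble $f$ are
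\[
B_\ell=\max\Big\{1,\ \sup_{a:\ |a_j|\le v_{\ell j}\ \forall j}\|W_\ell a\|_{\Sigma_\ell}^2\Big\},
\qquad \K(f)=q^2+\sum_{\ell=0}^L B_\ell^2 .
\]
We also put $B_{L+1}=q$.
\end{definition}

The basic case is \emph{unit noise}, in which an independent $N(0,s_{\ell j}^2)$ variable is added to each $h_{\ell j}$. Then $\Sigma_\ell=W_\ell\,\mathrm{diag}(s_{\ell j}^2)\,W_\ell^\top$, and the Cauchy--Schwarz inequality gives, whatever the weights,
\begin{equation}\label{unit}
B_\ell\le\max\Big\{1,\ \sum_j v_{\ell j}^2/s_{\ell j}^2\Big\}.
\end{equation}

Our main result follows. All proofs are in the supplementary material.

\begin{theorem}\label{gen}
For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf s$, all Gaussian ensembles $f$ satisfy
\[
|\Lpop(f)-\Lemp(f)|\le C\sqrt{\frac{\K(f)\log^3(2nd)+\log(1/\delta)}{n}} .
\]
For ensembles with $h_0=x$, where the input may be unbounded and noiseless, the same holds with the term $B_0^2$ of $\K(f)$ replaced by $d\max_{1\le\ell\le L+1}B_\ell$.
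\end{theorem}

The bound is uniform, so the architecture, weights, activations and covariances may all be chosen after seeing the data. It therefore applies to any training method. Suppose that a randomized algorithm $\mathcal A$ outputs a deterministic network $g$ together with a Gaussian ensemble $f$, obtained for instance by clipping the activations of $g$ and adding noise. Define its \emph{layerwise ensemble robustness} on the sample and on the population by
\[
\bar\epsilon_{\mathbf s}=\E_{\mathcal A}\frac1n\sum_{i=1}^n\PP\{f(x_i)\ne g(x_i)\},
\qquad
\bar\epsilon_\mu=\E_{\mathcal A}\E_{x}\PP\{f(x)\ne g(x)\}.
\]
The triangle inequality and Jensen's inequality give the following.

\begin{corollary}\label{alg}
Let $\Gamma=C\sqrt{(\E_{\mathcal A}\K(f)\log^3(2nd)+\log(1/\delta))/n}$. With probability at least $1-\delta$ over $\mathbf s$,
\[
\E_{\mathcal A}\Lpop(f)\le\E_{\mathcal A}\Lemp(g)+\bar\epsilon_{\mathbf s}+\Gamma,
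\qquad
\E_{\mathcal A}|\Lpop(g)-\Lemp(g)|\le\bar\epsilon_{\mathbf s}+\bar\epsilon_\mu+\Gamma .
\]
\end{corollary}

The first bound certifies the ensemble from the training set alone. The second certifies the original network, and its extra term can be estimated from unlabeled data. In both, only the final prediction has to withstand the noise.

Theorem~\ref{gen} rests on a structure theorem that involves no data.

\begin{theorem}\label{sim}
Let $f$ be a Gaussian ensemble with all $B_\ell$ finite, and let $\eta\in(0,1)$. Put
\[
\Lambda=\log\Big(\frac{150}{\eta}\sum_{\ell=0}^{L+1}B_\ell\Big),
\qquad m_\ell=60\Lambda\sum_{k=\ell}^{L+1}2^{\ell-k}B_k .
\]
There is a random threshold network, with at most $m_\ell$ gates in layer $\ell$ for $0\le\ell\le L$, such that for every $x\in\R^d$ its score vector is within total variation distance $\eta$ of that of $f$.
\end{theorem}

In particular, if all $B_\ell\le B$, then width $O(B\log(LB/\eta))$ suffices. The next result shows that neither this width nor the rate of Theorem~\ref{gen} can be improved by more than logarithmic factors.

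\begin{theorem}\label{lower}
Let $L,B\ge2$ with $B\ge C\log^4(LB)$. There is a distribution with two classes and $d\le B$ such that, for every $n$,
\[
\E_{\mathbf s}\sup_f\big(\Lpop(f)-\Lemp(f)\big)\ge
c\min\Big\{1,\ \frac{B}{\log^4(LB)}\sqrt{\frac Ln}\Big\}.
\]
The supremum is over ensembles with unit noise, $L$ hidden layers and $B_0,\dots,B_L\le B$.
\end{theorem}

One might hope to perturb fewer layers, to measure a unit by its mean square instead of its range, or to certify the members one by one. Each of these changes rules out a polynomial bound.

\begin{theorem}\label{limits}
Let $k\ge2$. For each item below there is a set of $2^k$ inputs on which every binary labeling is realized by an ensemble with unit noise, in the manner stated.
\begin{enumerate}
\item[(a)] The ensemble has $L=1$ and $B_0\le Ck^3$, and its hidden units are noiseless. At each input it is correct with probability at least $0.99$.
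\item[(b)] The ensemble has $L=k+1$. At each input it is correct with probability at least $0.99$, and $\sum_j\E h_{\ell j}^2/s_{\ell j}^2\le Ck^3$ for every $\ell$.
\item[(c)] The ensemble has $L=k$ and all $B_\ell\le C\log^2(2k)$. With probability at least $0.99$, a random member computes either the labeling or its opposite.
\end{enumerate}
For random labels and $n\le2^k$, the largest generalization error is therefore at least $c$ in expectation. In (c) this refers to the error of the sampled member.
\end{theorem}

\section{Examples}

Three cases illustrate the content of the bound.

\paragraph{Mean-field networks}
Take inputs in $[-1,1]^d$, $\tanh$ units and a fixed number of classes. Suppose that the weights leaving a layer of width $N$ are at most $A/N$ in absolute value. Unit noise with $s=\tau\sqrt N/A$, where $\tau\le A$, adds a standard deviation of at most $\tau$ to each pre-activation. By \eqref{unit}, $B_\ell\le4A^2/\tau^2$. The ensemble therefore generalizes from $\widetilde O(LA^4/\tau^4)$ samples at every width. The classical $\ell_1$ bounds require $A^{\Omega(L)}$ samples.

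\paragraph{Fragile networks}
The second part of Theorem~\ref{gen} assumes no robustness to the input at all. The majority function on $\{\pm1\}^d$ is computed by one hidden sign unit. With $s=1/3$ we have $B_1\le36$ and $\bar\epsilon_{\mathbf s},\bar\epsilon_\mu<0.002$. Yet most inputs have an adversarial example at $\ell_\infty$ distance $O(d^{-1/2})$.

\paragraph{Information bottlenecks}
For monotone units with $v_{\ell j}\le s_{\ell j}$, the sum in \eqref{unit} is within a constant factor of the Shannon capacity of the channel that adds the noise to $h_\ell$. Such a network thus generalizes once $n$ exceeds, up to logarithms, $q^2+L$ plus the sum of the squared capacities of its layers. There is no charge for information stored in the weights.

\section{Conclusions}

An ensemble whose layers have signal-to-noise ratio $B$ behaves, at each input, like a random network of width about $B$. Its worst-case sample complexity is $LB^2$ up to logarithms, however wide it is and however large its weights are. This gives a partition-free and nearly sharp form of the principle that ensemble robustness implies generalization.

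The bound improves on parameter counting when the network tolerates enough noise to bring $B_\ell$ well below its width. We have not shown that stochastic gradient descent finds such networks, and we report no experiments. That question and the exact logarithmic factors remain open.

\newpage
\begin{center}\LARGE Supplementary material\end{center}

\section{Unclipped ReLU Networks}

Theorem~\ref{limits}(b) shows that the range of a unit cannot be replaced by its second moment. The fourth moment does give a polynomial bound, and this covers ReLU networks without clipping.

Consider an ensemble with unit noise and monotone, possibly unbounded, activations. Let $\nu$ be the average of the population and empirical distributions of $x$. Let $\|h_{\ell j}\|_4$ be the $L^4$ norm over $x\sim\nu$ and the noise, and put
\[
\widetilde B=\max\Big\{1,\ \max_{0\le\ell\le L}\sum_j\|h_{\ell j}\|_4^2/s_{\ell j}^2\Big\}.
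\]

\begin{theorem}\label{relu}
With probability at least $1-\delta$, all such ensembles satisfy
\[
|\Lpop(f)-\Lemp(f)|\le
C\Big(\frac{L^3\widetilde B^4\log^3(2nd)}{n}\Big)^{1/6}
+C\sqrt{\frac{q^2\log^3(2nd)+\log(1/\delta)}{n}} .
\]
\end{theorem}

\section{Technical Lemmas}

We use three published results.

\begin{itemize}
\item[(F1)] \emph{The $\pi/2$ theorem} of Grothendieck and \citet{nesterov}, in its dual form. If $G\succeq0$ is an $N\times N$ matrix and $a^\top Ga\le B$ for all $a\in\{\pm1\}^N$, then $G\preceq\mathrm{diag}(\lambda)$ for some $\lambda$ with $\sum_j\lambda_j\le\pi B/2$.
\item[(F2)] \emph{The matrix Chernoff bound} \citep[Theorem~1.1]{tropp}. Let $X_j$ be independent $m\times m$ random matrices with $0\preceq X_j\preceq RI$ and $\sum_j\E X_j\preceq aI$. For $t\ge ea$,
\[
\PP\Big\{\Big\|\sum_jX_j\Big\|\ge t\Big\}\le m(ea/t)^{t/R}.
\]
\item[(F3)] \emph{The inequality of} \citet{vc}. If a class of classifiers has at most $\Pi$ prediction patterns on any $2n$ inputs, then the probability that one of them has generalization error above $t$ is at most $4\Pi e^{-nt^2/8}$.
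\end{itemize}

The first lemma says that a small shift of a Gaussian can be imitated by a rare reflection.

\begin{lemma}\label{reflect}
Let $\kappa\ge2$ and $0\le\theta\le1/\kappa$. Let $Z\sim N(0,1)$ and $U\sim\mathrm{Unif}[0,1]$ be independent. For $z\in\{0,1\}$ put
\[
F=\mathbf 1\{U<-Z/\kappa\},\qquad Y(z)=Z-2zFZ .
\]
Then the mixture $(1-\kappa\theta)N(0,1)+\kappa\theta\,\mathrm{Law}(Y(z))$ is within total variation distance $\theta^2+\theta e^{-\kappa^2/2}$ of $N(z\theta,1)$.
\end{lemma}

\begin{proof}
For $z=0$ the two laws coincide. Let $z=1$, let $\gamma$ be the standard normal density, and let $[t]_\kappa$ be $t$ clipped to $[-\kappa,\kappa]$. A negative value $t$ is reflected with probability $\min\{1,|t|/\kappa\}$. So $Y(1)$ has density $\gamma(t)(1+[t]_\kappa/\kappa)$, and the mixture has density $\gamma(t)(1+\theta[t]_\kappa)$.

Since $\gamma'(t)=-t\gamma(t)$ and $\|\gamma''\|_1=\E|Z^2-1|\le2$, Taylor's formula gives
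\[
\int|\gamma(t-\theta)-\gamma(t)(1+\theta t)|\,dt\le\theta^2 .
\]
Also $\int\gamma(t)\,|t-[t]_\kappa|\,dt\le2\gamma(\kappa)\le e^{-\kappa^2/2}$. The triangle inequality completes the proof.
\end{proof}

The next lemma is the core of the paper. It replaces a Gaussian channel with any number of binary inputs by a random affine map that reads only a few of them.

\begin{lemma}\label{key}
Let $B\ge1$ and $\kappa\ge2$. Let $w_1,\dots,w_N\in\R^m$ satisfy $\|\sum_ja_jw_j\|^2\le B$ for all $a\in[-1,1]^N$. Put
\[
m'=\kappa\sqrt{2mB}+14\kappa^2B\ \le\ \frac m2+15\kappa^2B .
\]
There are jointly distributed random vectors $\tilde b,\tilde w_1,\dots,\tilde w_N\in\R^m$, with at most $m'$ of the $\tilde w_j$ nonzero, such that for every $z\in\{0,1\}^N$,
\[
d_{\mathrm{TV}}\Big(\tilde b+\sum_jz_j\tilde w_j,\ N\big(\textstyle\sum_jz_jw_j,\,I\big)\Big)\le(m+m')e^{-\kappa^2/2}.
\]
\end{lemma}

\begin{proof}
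\emph{Step 1: sampling rates.} Discard the zero vectors. Apply (F1) to the Gram matrix of the $w_j$. The resulting $\lambda_j$ are positive, and the matrix with columns $w_j/\sqrt{\lambda_j}$ has operator norm at most $1$. Hence
\[
\sum_j\frac{w_jw_j^\top}{\lambda_j}\preceq I,\qquad
\sum_j\|w_j\|\le\Big(\sum_j\frac{\|w_j\|^2}{\lambda_j}\Big)^{1/2}\Big(\sum_j\lambda_j\Big)^{1/2}\le\sqrt{2mB},
\]
where the second estimate uses the trace of the first. Define
\[
\theta_j=\kappa(16\lambda_j+\|w_j\|),\qquad e_j=w_j/\theta_j,\qquad \Theta=\sum_j\theta_j .
\]
Then $\Theta\le26\kappa B+\kappa\sqrt{2mB}$, and
\begin{equation}\label{rates}
w_j=\theta_je_j,\qquad\|e_j\|\le\frac1\kappa,\qquad
\sum_j\kappa\theta_j\,e_je_j^\top\preceq\frac I{16},\qquad\Theta+\kappa^2\le m'.
\end{equation}

Now split each index into $T$ copies. The copies share the bit $z_j$ and the vector $e_j$, and each receives $w_j/T$ and $\theta_j/T$. This preserves $\Theta$ and \eqref{rates}. For large $T$ we may therefore assume that
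\[
\kappa\theta_j\le1\quad\text{for all }j,\qquad\sum_j\theta_j^2\le e^{-\kappa^2/2}.
\]
We keep writing $N$ for the number of indices. At the end, the vectors $\tilde w_j$ belonging to copies of one index are added, which does not increase the number of nonzero vectors.

\emph{Step 2: construction.} For each $j$, draw $D_j\sim\mathrm{Bernoulli}(\kappa\theta_j)$, and draw $Z_j,U_j$ as in Lemma~\ref{reflect}, which define $F_j$ and $Y_j$. Draw also $\zeta\sim N(0,I)$. All these draws are independent.

We treat the covariance $I$ as a reserve from which the selected indices take their noise. Put $R_0=I$ and
\[
A_j=\mathbf 1\{R_{j-1}\succeq I/2\},\qquad R_j=R_{j-1}-A_jD_j\,e_je_j^\top .
\]
Since $\|e_j\|^2\le1/4$, every $R_j$ is positive semidefinite. Define
\[
\tilde b=R_N^{1/2}\zeta+\sum_jA_jD_jZ_je_j,\qquad
\tilde w_j=-2A_jD_jF_jZ_je_j .
\]
These vectors do not depend on $z$.

\emph{Step 3: comparison of the laws.} Fix $z$. For $0\le j\le N$ let
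\[
H_j=\sum_{i\le j}\big[A_iD_iY_i(z_i)e_i+(1-A_i)z_iw_i\big]+\sum_{i>j}z_iw_i+R_j^{1/2}\zeta .
\]
The vector $H_0$ has the target law. To compare $H_{j-1}$ with $H_j$, condition on $(D_i,Z_i,U_i)_{i<j}$, which determines $R_{j-1}$ and $A_j$. If $A_j=0$, then $H_j=H_{j-1}$.

Suppose $A_j=1$. Then $R_{j-1}-e_je_j^\top\succeq0$. An $N(0,R_{j-1})$ vector is thus the sum of an $N(0,R_{j-1}-e_je_j^\top)$ vector and an independent standard normal multiple of $e_j$. It follows that both $H_{j-1}$ and $H_j$ have conditional laws of the form
\[
a+N(0,R_{j-1}-e_je_j^\top)+Ve_j ,
\]
with the same constant vector $a$ and an independent scalar $V$. For $H_{j-1}$, the law of $V$ is $N(z_j\theta_j,1)$. For $H_j$, it is $N(0,1)$ when $D_j=0$ and the law of $Y_j(z_j)$ when $D_j=1$. This is the mixture in Lemma~\ref{reflect}. Averaging over the conditioning and summing over $j$ gives
\[
d_{\mathrm{TV}}(H_0,H_N)\le\sum_j\big(\theta_j^2+\theta_je^{-\kappa^2/2}\big)\le(1+\Theta)e^{-\kappa^2/2}.
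\]

\emph{Step 4: the reserve is rarely exhausted.} By \eqref{rates} and (F2),
\[
\PP\Big\{\Big\|\sum_jD_je_je_j^\top\Big\|\ge\frac12\Big\}\le m(e/8)^{\kappa^2/2}\le me^{-\kappa^2/2}.
\]
Outside this event every $A_j$ equals $1$, and then $H_N=\tilde b+\sum_jz_j\tilde w_j$.

\emph{Step 5: few bits are read.} At most $X=\sum_jD_jF_j$ of the $\tilde w_j$ are nonzero. The summands are independent Bernoulli variables, and $\E D_jF_j\le\theta_j\E(-Z_j)_+\le\theta_j/2$. Hence $\E e^X\le e^{(e-1)\Theta/2}\le e^\Theta$. By \eqref{rates} and Markov's inequality, $\PP\{X>m'\}\le e^{-\kappa^2}$. On this event, reset all the $\tilde w_j$ to zero.

The errors of Steps 3--5 add up to at most $(m+\Theta+2)e^{-\kappa^2/2}\le(m+m')e^{-\kappa^2/2}$.
\end{proof}

The lower bounds use the following elementary fact.

\begin{lemma}\label{labels}
Let $x$ be uniform on $K$ points, and let the label be an independent uniform sign. Let $S_p$ be the sum of the training labels at the point $p$, and let $y^*_p$ be its sign, with ties broken by fair coins. Then $y^*$ is uniform and independent of $(|S_p|)_p$, and
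\[
\E\,\frac1n\sum_p|S_p|\ge(1+3n/K)^{-1/2}.
\]
If $\PP\{f(p)=y^*_p\}\ge0.99$ for every $p$, then $\Lpop(f)-\Lemp(f)\ge\frac{0.49}{n}\sum_p|S_p|$.
\end{lemma}

\begin{proof}
Flipping all labels at one point preserves the law of the sample, which proves the claim about $y^*$. With $a=n/K$ we have $\E S_p^2=a$ and $\E S_p^4\le a+3a^2$. H\"older's inequality gives
\[
\E|S_p|\ge(\E S_p^2)^{3/2}(\E S_p^4)^{-1/2}\ge a/\sqrt{1+3a}.
\]
Finally, $\Lpop(f)=\frac12$ and $\Lemp(f)=\frac12-\frac1{2n}\sum_pS_p\,\E f(p)$.
\end{proof}

\section{Proof of Theorem~\ref{gen}}

\begin{proof}
We combine Theorem~\ref{sim}, proved in the next section, with the counting argument of \citet{bh}.

For an integer $w\le n$, let $\mathcal T_w$ consist of all threshold networks, of any depth, whose widths $k_\ell\ge1$ satisfy $q^2+\sum_\ell k_\ell^2\le w$. There are at most $2^w$ such sequences of widths. Fix one of them and $2n$ inputs, and count patterns layer by layer.

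A gate in layer $0$ has at most $2d(2n+1)$ patterns. Given the previous layer, a gate in layer $\ell\ge1$ has at most $(2n+1)^{k_{\ell-1}+1}$ patterns, by Sauer's lemma. The predictions are determined by the signs of at most $2nq^2$ linear forms in the $q(k_L+1)$ output parameters. They therefore have at most $(4nq^2+1)^{q(k_L+1)}$ patterns. Since $2k_{\ell-1}k_\ell\le k_{\ell-1}^2+k_\ell^2$ and $q^2\le n$, the logarithm of the total number of patterns is at most $Cw\log(2nd)$.

Apply (F3) to $\mathcal T_w$ with failure probability $2^{-w-1}\delta$. With probability at least $1-\delta/2$,
\begin{equation}\label{uniform}
|\Lpop(g)-\Lemp(g)|\le C\sqrt{\frac{w\log(2nd)+\log(1/\delta)}n}
\qquad\text{for all }w\le n,\ g\in\mathcal T_w .
\end{equation}

Assume \eqref{uniform}, and let $f$ be any ensemble. We may suppose $\K(f)\le n$, since otherwise the claim is trivial. Apply Theorem~\ref{sim} with $\eta=1/n$. As $B_\ell\ge1$, we have $\Lambda\le C\log(2n)$. The triangle inequality in $\ell_2$ gives
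\[
\sum_{\ell=0}^{L+1}m_\ell^2\le(120\Lambda)^2\K(f).
\]
After padding any empty layer with a dummy gate, the random network $g$ lies in $\mathcal T_w$ for some $w\le C\K(f)\log^2(2n)$. If $w>n$, the claim is again trivial. Otherwise, since the simulation is valid at every input,
\[
|\Lpop(f)-\Lemp(f)|\le\E_g|\Lpop(g)-\Lemp(g)|+2/n,
\]
and \eqref{uniform} proves the first statement.

If $h_0=x$, stop the induction in the proof of Theorem~\ref{sim} at $\ell=1$, omitting $B_0$ from $\Lambda$, and draw $\xi_0$. The gates of layer $1$ are then half-spaces of $\R^d$, each with at most $(2n+1)^{d+1}$ patterns. There are at most $m_1\le120\Lambda\max_{\ell\ge1}B_\ell$ of them. Repeat the argument with the constraint $dk_1+q^2+\sum_{\ell\ge1}k_\ell^2\le w$ and the remaining failure probability $\delta/2$.
\end{proof}

\section{Proof of Theorem~\ref{sim}}

\begin{proof}
Put $\kappa^2=4\Lambda$. Then $\kappa\ge2$, $m_{L+1}\ge q$, and
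\[
m_\ell=\tfrac12m_{\ell+1}+15\kappa^2B_\ell .
\]
We work from the output to the input. For $\ell=L+1,\dots,0$ we construct a random map $G_\ell$ from the pre-activations of layer $\ell$ to $\R^q$, with three properties.
\begin{enumerate}
\item[(i)] $G_\ell$ reads at most $m_\ell$ coordinates of its argument.
\item[(ii)] For $\ell\le L$, it is a threshold network with layers $\ell,\dots,L$ of widths at most $m_\ell,\dots,m_L$. Each gate of its first layer reads one coordinate.
\item[(iii)] For every fixed $u$, the law of $G_\ell(u)$ is within total variation distance
\[
\sum_{k=\ell}^L(m_k+m_{k+1}+1)e^{-\kappa^2/2}
\]
of the law of the scores obtained by running $f$ from $u_\ell=u$.
\end{enumerate}
Take $G_{L+1}$ to be the identity.

Suppose $G_{\ell+1}$ has been constructed, and draw it independently of $\xi_\ell$. By (iii), replacing the upper part of $f$ by $G_{\ell+1}$ costs at most the error stated for $\ell+1$. Condition on $G_{\ell+1}$, and let $S$ be the set of coordinates that it reads. It remains to simulate $u_{\ell+1}|_S$ for each fixed $u_\ell=u$.

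Write the covariance of $\xi_\ell|_S$ as $QQ^\top$, where $Q:\R^m\to\R^S$ is injective and $m\le m_{\ell+1}$. Let $W$ consist of the rows of $W_\ell$ indexed by $S$. Restricting the supremum in the definition of $\|\cdot\|_{\Sigma_\ell}$ to vectors supported on $S$ shows that
\begin{equation}\label{box}
Wa\in\mathrm{range}(Q)\quad\text{and}\quad\|Q^{-1}Wa\|^2\le B_\ell
\qquad\text{whenever }|a_j|\le v_{\ell j}\text{ for all }j .
\end{equation}
If $m=0$, the coordinates in $S$ are constant and no gate is needed. Assume $m\ge1$.

We first reduce the activations to bits. By the Jordan decomposition, $\phi_{\ell j}$ is a constant plus $\phi^+-\phi^-$. Here $\phi^\pm$ are nondecreasing with values in $[0,v^\pm]$, and $v^++v^-=v_{\ell j}$. For $\Delta>0$, replace $\phi^\pm$ by
\[
\Delta\sum_{k=1}^{\lfloor v^\pm/\Delta\rfloor}\mathbf 1\{\phi^\pm\ge k\Delta\}.
\]
Each indicator is a threshold function. Every activation changes by at most $\Delta$, and constant activations do not change. By \eqref{box}, the mean of $u_{\ell+1}|_S$ moves within $\mathrm{range}(Q)$, by an amount that tends to zero with $\Delta$, uniformly in $u$. Choose $\Delta$ so that the change in total variation is at most $e^{-\kappa^2/2}$.

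After this replacement, the law to be simulated is that of
\[
b+Q\Big(\sum_kz_k(u)w_k+\zeta\Big),\qquad\zeta\sim N(0,I).
\]
Here $b$ is constant, each bit $z_k(u)$ is a threshold function of one coordinate $u_j$, and $w_k$ is $\pm\Delta Q^{-1}$ times the $j$th column of $W$. Unit $j$ has at most $v_{\ell j}/\Delta$ bits. So \eqref{box} gives the hypothesis of Lemma~\ref{key} with $B=B_\ell$. Draw $\tilde b$ and the $\tilde w_k$ from that lemma, and set
\[
G_\ell(u)=G_{\ell+1}\Big(b+Q\tilde b+\sum_kz_k(u)\,Q\tilde w_k\Big).
\]
At most $m/2+15\kappa^2B_\ell\le m_\ell$ bits have a nonzero coefficient. These are the gates of layer $\ell$, which proves (i) and (ii). Applying a map cannot increase total variation distance, so the error of this step is at most $(m_\ell+m_{\ell+1}+1)e^{-\kappa^2/2}$. Averaging over $G_{\ell+1}$ proves (iii).

The required network is $G_0$. Let $\beta=\sum_{\ell=0}^{L+1}B_\ell$. Since $\sum_\ell m_\ell\le120\Lambda\beta$ and $\Lambda e^{-\Lambda}\le1/e$, the total error is at most
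\[
360\Lambda\beta e^{-2\Lambda}\le\frac{360}{e}\,\beta e^{-\Lambda}\le\eta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{lower}}

\begin{proof}
We store about $B^2$ labels in each layer. In this proof put $\Lambda=\log(LB)$. Every unit has noise variance $s^2=c_1/\Lambda^3$, and $k$ is the largest power of two with $k\le c_2B/\Lambda^4$. The small constants $c_1$ and then $c_2$ are chosen below. The assumption on $B$ ensures that $k\ge1$ exists.

\emph{The distribution.} Let $H$ be a $k\times k$ Hadamard matrix with rows $H_a$. Let $r=\lceil\log_2L\rceil$, and let $\beta(t)\in\{\pm1\}^r$ be the binary code of $t$. The inputs are the $K=(L-1)k^2$ points
\[
x=(H_a,H_b,\beta(t)),\qquad 1\le t\le L-1,\quad1\le a,b\le k .
\]
Their dimension is $2k+r\le B$. Use the distribution of Lemma~\ref{labels}. For a labeling $y\in\{\pm1\}^K$ put
\[
\hat y_{taj}=k^{-1/2}\sum_by_{tab}H_{bj},\qquad M=\sqrt{2\log(200K)}\le C\sqrt\Lambda .
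\]
Call $y$ \emph{flat} if all $|\hat y_{taj}|\le M$. By Hoeffding's inequality, a uniform labeling is flat with probability at least $0.99$. We show that every flat labeling is computed with probability at least $0.99$ at each input.

\emph{The network.} Every layer, including layer $0$, keeps a copy of $x$ in sign units. Each layer $\ell\in\{1,\dots,L-1\}$ also has $k$ memory units. Let $X$ and $X'$ be the noisy copies of $H_a$ and $H_b$ received from the layer below. Memory unit $j$ has pre-activation
\[
\frac1k\sum_{a'}\hat y_{\ell a'j}\langle H_{a'},X\rangle+3MX'_j
\]
and activation $u\mapsto\min\{|u|,6M\}-3M$, which has total variation $12M$.

If the sign units below are correct, this pre-activation equals $\hat y_{\ell aj}+3MH_{bj}+\varepsilon_j$. The error $\varepsilon_j$ is a linear form in the noise, with variance at most $10M^2s^2$. When $|\varepsilon_j|\le2M$, the unit outputs $H_{bj}(\hat y_{\ell aj}+\varepsilon_j)$.

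Let $P_\ell$ be $k^{-1/2}$ times the sum of the noisy outputs of the memory units. Hadamard inversion gives
\[
P_\ell=y_{\ell ab}+\frac1k\sum_{a'}y_{\ell a'b}\langle H_{a'},X-H_a\rangle
+\frac{3M}{\sqrt k}\langle H_b,X'-H_b\rangle+N(0,s^2).
\]
The three error terms are independent, with variances $s^2$, $9M^2s^2$ and $s^2$.

One register unit per layer collects the answer. Put $z_1=0$, and for $1\le\ell\le L-1$ let layer $\ell+1$ compute
\[
z_{\ell+1}=\mathbf 1\big\{P_\ell-r+\langle\beta(t),\beta(\ell)\rangle+(2r+2)z_\ell>0\big\},
\]
where $\beta(t)$ and $z_\ell$ are read with noise. Without noise, the expression in braces has absolute value at least $1$. It is positive exactly when $z_\ell=1$, or when $t=\ell$ and $y_{\ell ab}=1$. Hence $z_L=\mathbf 1\{y_{tab}=1\}$. The output layer compares the noisy $z_L$ with $1/2$.

\emph{Reliability and signal-to-noise ratio.} Fix an input. By induction on the layers, the computation is correct whenever each of at most $CLB$ fixed linear forms in the noise is smaller than $1/2$ in absolute value. Each form has variance at most $C\Lambda^2s^2=Cc_1/\Lambda$. For small $c_1$, a union bound gives success probability at least $0.99$. By \eqref{unit},
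\[
B_\ell\le\frac{4(2k+r)+144M^2k+1}{s^2}\le\frac{Ck\Lambda^4}{c_1}\le B
\]
when $c_2$ is small enough.

\emph{Conclusion.} Use this network for the labeling $y^*$ of Lemma~\ref{labels} whenever $y^*$ is flat. Otherwise use the better of the two constant predictors, for which $\Lpop-\Lemp\ge0$. Flatness is independent of the $|S_p|$. The expected supremum is therefore at least $c\min\{1,\sqrt{K/n}\}$, and $K\ge cLB^2/\Lambda^8$.
\end{proof}

\section{Proof of Theorem~\ref{limits}}

\begin{proof}
Write the labeling as a function $g$ with values in $\{0,1\}$.

For (a) and (b), the inputs are $\{0,1\}^k$, layer $0$ clips to $[0,1]$, and the noise variance is $s^2=1/(Ck^2)$. Thus $B_0\le Ck^3$. Layer $1$ has one gate for each $p\in\{0,1\}^k$. If $g(p)=1$, it tests whether the Hamming distance to $p$, written as an affine function of the input, is below $1/2$. If $g(p)=0$, it is identically zero.

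In (a), the output compares the noiseless sum of these gates with $1/2$. In (b), the gates feed a binary tree of noisy OR gates of depth $k$, whose root is compared with $1/2$.

There are at most $2^{k+1}$ comparisons. Each has margin $1/2$ and noise variance at most $ks^2$. For large $C$, all of them are correct with probability at least $1-2^{-k}/100$. In that case at most one gate per hidden layer is active. So $\sum_j\E h_{\ell j}^2\le2$ in each hidden layer, and the sum is at most $k$ in layer $0$. This proves (a) and (b).

For (c), the inputs are the integers $1,\dots,2^k$. Each layer has one unit, and $u_{\ell+1}=h_\ell+\xi_\ell$ with $\xi_\ell\sim N(0,1)$. Let $\phi_0$ interpolate $2^{-k}g$ linearly and be constant outside $[1,2^k]$. Its total variation is at most $1$. Put $R=C\sqrt{\log(2k)}$, and write $\{u\}$ for the fractional part. On $[-R,R]$ define
\[
\phi_\ell(u)=\{2u\}\quad(1\le\ell<k),\qquad
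\phi_k(u)=\begin{cases}R,&\{u\}<1/2,\\-R,&\{u\}\ge1/2,\end{cases}
\]
and let these functions vanish elsewhere. The prediction is the sign of $u_{k+1}$. All total variations are $O(R^2)$, so $B_\ell\le C\log^2(2k)$.

With probability at least $0.99$, all $|\xi_\ell|\le R-1$. Then $u_1,\dots,u_k\in[-R,R]$ at every input. For such a member, inputs with the same label have the same trajectory. For inputs with different labels, the values of $u_\ell$ differ by $\pm2^{\ell-1-k}$ modulo $1$. This equals $1/2$ at $\ell=k$, so their predictions differ. The member therefore computes $g$ or $1-g$.

The last statement follows from Lemma~\ref{labels}. Under random labels, reversing all predictions changes only the sign of $\Lpop-\Lemp$.
\end{proof}

\section{Proof of Theorem~\ref{relu}}

\begin{proof}
Work on the event of Theorem~\ref{gen}. For $M\ge1$, let $f_M$ be obtained from $f$ by clipping $\phi_{\ell j}$ at $\pm M\|h_{\ell j}\|_4$. By monotonicity and \eqref{unit}, its signal-to-noise ratios are at most $4M^2\widetilde B$.

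For each $x$, compare the joint laws of all noisy unit outputs under $f$ and under $f_M$. By the chain rule, their Kullback--Leibler divergence, averaged over $x\sim\nu$, is
\[
\sum_{\ell,j}\frac{\E\big(|h_{\ell j}|-M\|h_{\ell j}\|_4\big)_+^2}{2s_{\ell j}^2}
\le\frac{(L+1)\widetilde B}{2M^2}.
\]
The expectations are taken under $f$, and we used $(|h|-a)_+^2\le h^4/a^2$. Pinsker's and Jensen's inequalities now give
\[
|\Lpop(f)-\Lpop(f_M)|+|\Lemp(f)-\Lemp(f_M)|\le\frac{\sqrt{(L+1)\widetilde B}}{M}.
\]
Applying Theorem~\ref{gen} to $f_M$, we obtain
\[
|\Lpop(f)-\Lemp(f)|\le\frac{C\sqrt{L\widetilde B}}{M}
+CM^2\widetilde B\sqrt{\frac{L\log^3(2nd)}{n}}
+C\sqrt{\frac{q^2\log^3(2nd)+\log(1/\delta)}{n}} .
\]
Take $M=\big(n/(\widetilde B\log^3(2nd))\big)^{1/6}$. If this number is below $1$, the claimed bound exceeds $1$ and holds trivially.
\end{proof}

\end{document}
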